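\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\parskip\smallskipamount

\newtheorem{theorem}{Theorem}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\PP{\mathcal{P}}
\def\RR{\mathcal{R}}
\def\QQ{\mathcal{Q}}
\def\hG{\hat{G}}
\def\ba{\bar{\alpha}}
\def\bx{\bar{\xi}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\1}{\boldsymbol{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ic}{\1_{\rm cont}}
\newcommand{\Ip}{\1_{\rm pause}}

\begin{document}

\title{\bf Age of information at a given throughput:\\
how far LIFO buffers can be improved without preemption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the non-preemptive LIFO system $\PP_m$, with a buffer of size
$2\le m\le\infty$ and i.i.d.\ service times of finite variance. We ask how much
of its mean age of information can be removed by a non-preemptive policy that
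delivers as many messages. The policy may idle and has unlimited storage, but
does not know service times in advance. For Poisson arrivals, causal policies
and stable $\PP_m$, we determine the least mean age in terms of a
one-dimensional functional equation. The system $\PP_m$ attains it if and only if
$m=2$ and service is deterministic. The saving is never more than $20\%$, nor
more than $u^2/\lambda$, where $u$ is the utilization and $\lambda$ the arrival
rate. A policy that keeps a fraction $\theta\le 2/3$ of the throughput keeps at
least a fraction $\theta$ of the age, and the value $2/3$ is exact. For arbitrary
arrivals, independent of the service times, the gain at equal throughput is at
most a factor $(5+3v)/(3+v)$, where $v$ is the squared coefficient of variation of
a service time. This factor and the term $u^2/\lambda$ are best possible for
$m=\infty$.
\end{abstract}

\section{The background}

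Suppose that messages reach a single server at times $0<T_1\le T_2\le\cdots$,
with $T_n\to\infty$, and that the system is empty at time $T_0=0$. Let $A(t)$ be
the largest arrival time among the messages completely served by time $t$, or $0$
if there is none. The age of information (AoI) is $\alpha(t)=t-A(t)$. Service
times are positive, i.i.d., independent of the arrivals, and distributed like a
random variable $\sigma$ with law $G$, Laplace transform $\hG$, mean $1/\mu$ and
$\E\sigma^2<\infty$.

For $2\le m\le\infty$, the system $\PP_m$ holds at most $m$ messages, counting the
one in service. A service is never interrupted, a free server immediately takes
the newest waiting message, and an arrival to a full buffer pushes out the oldest
waiting message. Kesidis, Konstantopoulos and Zazanis \cite{KKZ} study the mean AoI
of $\PP_3$ under Poisson arrivals and observe, for deterministic and for
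exponential service, that the mean AoI increases with $m\ge2$. The cases $m=2$ and
$m=\infty$ are treated in \cite{Inoue}, and the first also in \cite{KKZa}.

What the additional cells provide is throughput. They hold stale messages, which do
nothing for the AoI but matter to a receiver that also keeps a record. It is
therefore natural to judge $\PP_m$ against the policies that deliver at least as
many messages. Such a policy could store the stale messages and serve them at
moments when they are least harmful. We find out how much can be gained in this
way, among non-preemptive policies that do not see service times in advance.
For Poisson arrivals and causal policies, Theorem \ref{thm:exact} gives the exact
answer for each $G$, and Theorem \ref{thm:uniform} gives bounds that hold for all
$G$ and $m$ (with load below $1$ if $m=\infty$). Theorem \ref{thm:any} gives the
sharp worst-case factor when the arrivals are arbitrary.

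The closest earlier results are due to Bedewy, Sun and Shroff. They show that
non-preemptive LIFO is optimal among non-preemptive policies that never idle
\cite{BSS2}, and that its mean AoI is within $1/\mu$ of the optimum when $G$ is new
better than used \cite{BSS}. Idling is known to help \cite{Sun}, and we shall see
that, for general $G$, it can gain an unbounded factor if throughput is ignored.
The bounds below allow idling and assume nothing about the shape of $G$.
Throughput constraints appear in \cite{Kadota}, for several sources that can always
send a fresh packet. The trade-off between age and delay when no message may be
dropped, but preemption is allowed, is the subject of \cite{TM}. See \cite{Yates}
for a survey.

\section{The analysis}

Since a service time is learnt only by serving, we number service times in the
order in which they are used. A \emph{policy} performs its $k$th service during
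$[B_k,S_k)$, where $S_k=B_k+\sigma_k\le B_{k+1}\le\infty$, on a message that has
arrived by time $B_k$ and has not been served before. The time $B_k$ and the choice
of message may depend on the whole arrival sequence, on
$\sigma_1,\dots,\sigma_{k-1}$ and on private randomization. The policy is
\emph{causal} if its decisions up to any time use only the randomization and what
has happened up to that time. With $N(T)=\#\{k:B_k\le T\}$, define the throughput,
and the mean of a nonnegative process $f$, by
\[
\nu=\limsup_{T\to\infty}\frac{\E N(T)}{T},\qquad
\bar f=\limsup_{T\to\infty}\frac1T\,\E\int_0^Tf(t)\,dt .
\]
The elementary renewal theorem gives $\nu\le\mu$. Quantities belonging to $\PP_m$
carry the subscript $m$.

Let $a(t)=t-\max\{T_n:T_n\le t\}$ be the time since the last arrival. Let $H(t)$ be
the largest arrival time among the messages whose service has \emph{begun} by time
$t$, or $0$ if there is none, and put
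\[
\xi(t)=t-H(t),\qquad \Delta(t)=\xi(t)-a(t)\ge0 .
\]
The process $\xi$ is known as the age of served information, and the idea of using
it comes from \cite{BSS}; see also \cite{Yates}. Note that $\Delta$ can decrease only
when a service begins. We proceed in six steps. The formulas of Steps 1, 5 and 6
are proved at the end of the section.

\paragraph{Step 1.}
For every arrival process and every policy,
\begin{equation}\label{served}
\ba=1/\mu+\bx .
\end{equation}

From here until the end of Section \ref{sec:comp}, the arrivals are Poisson and
policies are causal. We choose the unit of time so that the arrival rate is
$\lambda=1$, and we assume $\E\sigma<1$ whenever $m=\infty$. Set
\[
\rho=\E\sigma,\qquad g=\hG(1),\qquad c_1=\rho-1+g,\qquad
c_0=\tfrac12\E\sigma^2-c_1,\qquad L(x)=1+\rho+c_0x .
\]
Both $c_0$ and $c_1$ are positive, because $0<x-1+e^{-x}<x^2/2$ for $x>0$.

\paragraph{Step 2.}
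Consider a service that occupies $[B,S)$, and put
\[
b=a(B),\qquad b'=a(S),\qquad \Delta'=b+\sigma-b' .
\]
Let $\tau$ be a unit exponential variable independent of $\sigma$. Looking at the
arrivals backwards from $S$ we see that, given the past at $B$, the pair
$(b',\Delta')$ is distributed as
\begin{equation}\label{kernel}
(b+\sigma,\,0)\quad\text{if }\tau>\sigma,\qquad\qquad
(\tau,\,b+\sigma-\tau)\quad\text{if }\tau\le\sigma .
\end{equation}
We write $\E_b$ for the corresponding expectation. Thus $\E_b\,b'=1-g+gb$.

During the service we have $\Delta(B+t)\ge b+t-a(B+t)$. Equality holds if
$\Delta(B)=0$, that is, if the latest arrival has entered service by time $B$. The
conditional mean of $a(B+t)$ is $1-e^{-t}+be^{-t}$, and so
\begin{equation}\label{onecost}
\E_b\int_0^\sigma\big(b+t-a(B+t)\big)\,dt=c_0+c_1b .
\end{equation}
A stale message therefore does least harm when its service begins right after an
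arrival.

\paragraph{Step 3.}
A \emph{rule} operates in i.i.d.\ cycles. A cycle opens with an arrival, and the
arriving message is served at once. At the end of each service the rule either
continues or pauses, depending on the history of the cycle and possibly on coin
tosses. To \emph{continue} is to begin another service immediately, on the latest
arrival if that is unserved and on an older message otherwise. To \emph{pause} is
to stay idle until the next arrival, which opens the next cycle. The number of
services in a cycle must have finite mean. For example, $\PP_m$ is the rule that
pauses when its buffer is empty.

Pretend for the moment that older messages never run out. For a quantity $X$
attached to a service, let $\av{X}$ be its expected sum over a cycle, divided by the
expected number of services in a cycle. Let $\Ic$ and $\Ip$ indicate the decision
taken at the end of the service, and put
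\[
p=\av{\Ip},\qquad \kappa=\av{c_1b+\Delta'\Ip}.
\]
The first service of a cycle has $b=0$, and for each later one $b$ equals the
previous $b'$. In particular, over the first $n$ services of a cycle the sum of the
$b$ is at most the sum of the $b'$. Since $\E_b\,b'=1-g+gb$, letting $n\to\infty$ gives
$\av b\le1$, so $\kappa$ is finite. For $f\ge0$ with $f(0)=0$ we also get
\begin{equation}\label{balance}
\av{f(b)}=\av{f(b')\Ic},\qquad\text{and hence}\qquad
\av{b'\Ip}=(1-g)(1-\av b)\le1-g .
\end{equation}

A pause has mean length $1$, and $\Delta=\Delta'$ throughout it. By \eqref{onecost} and
the renewal--reward theorem, services occur at rate $\nu=1/(\rho+p)$, and
$\bx=1+\nu(c_0+\kappa)$.

If $\nu\le1$ the pretence can be dropped. Store every message. When the rule asks
for a service and nothing is stored, simulate one by idling for an independent time
with law $G$. This leaves $\xi$ unchanged. The number of simulated services by time
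$T$ is the largest excess, over $t\le T$, of the number of requested services over
the number of arrivals in $[0,t]$. It is a.s.\ $o(T)$, so by Fatou's lemma the
throughput is unchanged too. Thus a rule with $\rho+p\ge1$ gives a causal policy with
\begin{equation}\label{rule}
\nu=\frac1{\rho+p},\qquad \ba=L(\nu)+\nu\kappa .
\end{equation}
Finally, two rules can be \emph{mixed} by tossing a coin at the start of each cycle.
Varying the bias produces every convex combination of their pairs $(p,\kappa)$.

\paragraph{Step 4.}
As is usual for constrained decision processes \cite{Altman}, we introduce a
multiplier, here a price $\eta\ge0$ per unit of idle time. Consider the equation
\begin{equation}\label{bellman}
\gamma+h(b)=c_1b+\E_b\min\{h(b'),\ \eta+\Delta'\},\qquad b\ge0,
\end{equation}
for a number $\gamma$ and a nondecreasing Lipschitz function $h$ with $h(0)=0$.

A solution exists. Indeed, the functions of this kind with Lipschitz constant at
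most $C=\rho/(1-g)$ form a convex set, compact for locally uniform convergence. If
$h$ belongs to it then, by \eqref{kernel}, the right side of \eqref{bellman} is
nondecreasing in $b$, with Lipschitz constant at most $c_1+gC+(1-g)=C$. Subtracting
its value at $b=0$ defines a map of the set into itself, which is continuous by
dominated convergence. The Schauder--Tychonoff theorem gives a fixed point, and for
it $0\le\gamma\le C\,\E_0\,b'=\rho$.

Take any solution and any rule. Averaging \eqref{bellman} and using \eqref{balance},
we obtain
\begin{equation}\label{regret}
\kappa+\eta p-\gamma=
\big\langle(h(b')-\eta-\Delta')^+\,\Ic+(\eta+\Delta'-h(b'))^+\,\Ip\big\rangle\ \ge\ 0 .
\end{equation}
The right side vanishes for
\[
\RR_\eta:\quad\text{pause if and only if }h(b')\ge\eta+\Delta' .
\]
We must check that $\RR_\eta$ is a rule. By \eqref{bellman}, $h(b)-c_1b$ is
nondecreasing, so $h$ is strictly increasing and $h(b)\ge c_1b$. A run of services
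that contains no arrival and has total length at least $\eta/c_1$ therefore forces a
pause. For a suitable $n$, each block of $n$ services is such a run with a fixed
positive probability, so the number of services in a cycle has a geometrically
bounded tail.

It follows that $\gamma=\gamma(\eta)$ is the minimum of $\kappa+\eta p$ over all rules.
Hence it does not depend on the solution chosen, and it is $1$-Lipschitz in $\eta$.

\paragraph{Step 5.}
Every causal policy, whether or not it is a rule, satisfies
\begin{equation}\label{lower}
\ba\ \ge\ L(\nu)+\nu\gamma(\eta)-\eta(1-\rho\nu)\qquad\text{for all }\eta\ge0 .
\end{equation}

\paragraph{Step 6.}
Let $u=\rho\nu_m$ be the utilization of $\PP_m$ and let $w=c_1\nu_m$, so that
$0<w<u<1$. Then
\begin{equation}\label{upper}
\ba_m\ \le\ L(\nu_m)+\frac{w^2}{1-u+w},\qquad\text{with equality if }m=\infty .
\end{equation}
The value for $m=\infty$ is known \cite{Inoue}. What we need is that the same
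expression is a bound for every $m$.

\begin{proof}[\bf\em Proof of \eqref{served}]
Fix $x\ge0$ and let $J$ be the index of the first service given to a message that
arrived after time $x$. The variable $\sigma_k$ is independent of
$(\1_{J=k},B_k)$. Hence, with $\sigma$ independent of everything else,
\[
\P(A(t)>x)=\sum_k\P(J=k,\ B_k+\sigma\le t)=\P(H(t-\sigma)>x).
\]
It follows that $\E\alpha(t)=\E(\sigma\wedge t)+\E\,\xi((t-\sigma)^+)$. The first term
tends to $1/\mu$. Put $\Xi(T)=\E\int_0^T\xi$. For $0<y<T$, the integral of the second
term over $[0,T]$ lies between $\P(\sigma\le y)\,\Xi(T-y)$ and $\Xi(T)$. Divide by $T$,
and let $T\to\infty$ and then $y\to\infty$.
\end{proof}

\begin{proof}[\bf\em Proof of \eqref{lower}]
Fix $T$, and write $N=N(T)$ and $T^*=\max(T,S_N)$, with $S_0=0$. For $k\le N$ consider
the stopping time $U_k=\min\{B_{k+1},\max(T,S_k)\}$. It equals $B_{k+1}$ if $k<N$, and
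$T^*$ if $k=N$. Let $\tilde\Delta(t)=b_k+t-B_k-a(t)$ during the $k$th service and
$\tilde\Delta=\Delta$ when the server is idle. Then $0\le\tilde\Delta\le\Delta$.

Condition on the past at $S_k$, and let $q$ be the probability of an arrival in
$(S_k,U_k]$. Since arrivals have rate $1$, the expected time from $S_k$ to the
earlier of $U_k$ and the next arrival is also $q$. On $[S_k,U_k)$ we have
$\Delta\ge\Delta_k'$, and if there is no arrival then $a(U_k)\ge b_k'$. So the conditional
expectation of $\int_{S_k}^{U_k}(\Delta+\eta)+h(a(U_k))$ is at least
\[
q\,(\eta+\Delta_k')+(1-q)\,h(b_k')\ \ge\ \min\{h(b_k'),\ \eta+\Delta_k'\}.
\]
Together with \eqref{onecost} and \eqref{bellman} this shows that, on $\{B_k\le T\}$,
\[
\E\Big[\int_{B_k}^{U_k}\tilde\Delta+\eta(U_k-S_k)+h(a(U_k))-h(a(B_k))\ \Big|\
\text{past at }B_k\Big]\ \ge\ c_0+\gamma .
\]
Sum over $k\le N$. The terms in $h$ telescope, and by Wald's identity the expected
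idle time in $[0,T^*]$ is $\E T^*-\rho\,\E N$. Hence
\[
\E\int_0^{T^*}\tilde\Delta+\eta\,(\E T^*-\rho\,\E N)+\E h(a(T^*))\ \ge\ (c_0+\gamma)\,\E N .
\]

It remains to replace $T^*$ by $T$. Let $X$ be the largest of $\sigma_1,\dots,\sigma_N$
and of the lengths of the interarrival intervals that begin in $[0,T]$. For every
$y$ we have $\E\max_{k\le N}\sigma_k^2\le y^2+\E N\,\E[\sigma^2;\sigma>y]$, and similarly
for the interarrival intervals. Thus $\E X^2=o(T)$. Now $T^*-T\le X$, $a(T^*)\le2X$ and
$\int_T^{T^*}\tilde\Delta\le2X^2$. Therefore
\[
\E\int_0^T\Delta\ \ge\ (c_0+\gamma+\eta\rho)\,\E N(T)-\eta T-o(T).
\]
Since $\E a(t)\to1$, \eqref{lower} follows from \eqref{served}.
\end{proof}

\begin{proof}[\bf\em Proof of \eqref{upper}]
The system $\PP_m$ pauses only when $\Delta'=0$, so \eqref{rule} reads
$\ba_m=L(\nu_m)+w\av b$. Write $\nu=\nu_m$ and $y=\nu(1-g)=u-w$. We must show that
$\av b\le w/(1-y)$, with equality if $m=\infty$.

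We use the stationary version of $\PP_m$ and standard Palm calculus \cite{BB}. Let $Q$
be the number of messages present at time $0$, and let $R$ be the residual service
time, with $R=0$ if $Q=0$. Then $R$ has density $\nu\,\P(\sigma>x)$ on $x>0$, and so
\[
\P(Q=0)=1-u=\nu p,\qquad \E[e^{-R};Q\ge1]=y .
\]
Because Poisson arrivals see time averages, $\P(Q=m)=1-\nu$. Let
$Z=e^{-R}g^{(Q-1)^+}$. This is the probability, given $(Q,R)$, that the next arrival
finds the system empty.

We count in two ways the services that begin after time $0$ and before the next
arrival. A service that begins at $t>0$ is one of them if and only if its $b$ exceeds
$t$. By Campbell's formula their expected number is $\nu\av b$. Given $(Q,R)$, their
expected number is $e^{-R}\sum_{i=0}^{Q-2}g^i=(e^{-R}-Z)/(1-g)$. Hence
\begin{equation}\label{count}
y\av b=1-u+y-\E Z .
\end{equation}
A typical arrival finds a state distributed as $(Q,R)$, and adds one service to the
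work present unless $Q=m$. Its successor finds the system empty with probability
$1-u$. Hence
\begin{equation}\label{pasta}
1-u=g\,\E Z+(1-g)\,\E[Z;Q=m].
\end{equation}
If $m=\infty$ then $\nu=1$ and $g=1-y$, so $\E Z=(1-u)/(1-y)$.

If $m<\infty$ then $\E[Z;Q=m]=g^{m-1}z$, where $z=\E[e^{-R};Q=m]$. Since $z\le y$ and
$z\le1-\nu$,
\[
(1-y)z=(1-\nu)z+\nu gz\le(1-\nu)(y+\nu g)=\nu(1-\nu).
\]
Also $g^{m-1}\le p$, because $m-1$ consecutive services during which nothing arrives
leave the system empty. Therefore $\E[Z;Q=m]\le(1-\nu)(1-u)/(1-y)$. Insert this in
\eqref{pasta} and use $1-y-(1-g)(1-\nu)=g$ to get $\E Z\ge(1-u)/(1-y)$.

Now \eqref{count} gives $\av b\le(u-y)/(1-y)=w/(1-y)$, with equality if $m=\infty$.
\end{proof}

\section{The synthesis}

With $\gamma(\eta)$ determined by \eqref{bellman}, define
\[
F(x)=L(x)+\sup_{\eta\ge0}\big\{x\gamma(\eta)-\eta(1-\rho x)\big\}.
\]
This function is nondecreasing, and $F\ge L$.

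\begin{theorem}\label{thm:exact}
Let the arrivals be Poisson with rate $1$.
\begin{itemize}
\item[(i)] Every causal policy satisfies $\ba\ge F(\nu)$. If $1/(\rho+g)\le x\le1$ and
$\rho x<1$, then $F(x)$ is the infimum of $\ba$ over the causal policies with
throughput at least $x$.
\item[(ii)] Let $2\le m\le\infty$, with $\rho<1$ if $m=\infty$. Then $\nu_m$ lies in this
range, and $\ba_m=F(\nu_m)$ if and only if $m=2$ and $\sigma$ is deterministic.
\end{itemize}
\end{theorem}

In particular, if $\rho<1$ then $F(1)$ is the least mean AoI at full throughput, and
non-preemptive LIFO never attains it.

\begin{proof}
(i) The inequality is \eqref{lower}. For the rest, put $p^*=1/x-\rho$. Then
$0<p^*\le g$ and
\begin{equation}\label{dual}
F(x)=L(x)+x\max_{\eta\ge0}\{\gamma(\eta)-\eta p^*\}.
\end{equation}
The maximum exists because $\gamma$ is continuous and bounded. Let $p(\eta)$ and
$\kappa(\eta)=\gamma(\eta)-\eta p(\eta)$ belong to $\RR_\eta$. The rule $\RR_0$ pauses
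whenever $\Delta'=0$, so $p(0)\ge g\ge p^*$. On the other hand $p(\eta)\le\rho/\eta$. Given
$\epsilon>0$, there is thus a multiple $\eta\ge0$ of $\epsilon$ with
$p(\eta)\ge p^*>p(\eta+\epsilon)$. Both $\RR_\eta$ and $\RR_{\eta+\epsilon}$ satisfy
$\kappa+\eta p\le\gamma(\eta)+\epsilon$, and hence so does their mixture with $p=p^*$. By
\eqref{rule} and \eqref{dual}, this mixture has throughput $x$ and mean AoI at most
$F(x)+\epsilon$.

(ii) For $\PP_m$ we have $0<p\le g$ and $\nu_m\le1$, so $\nu_m$ is in the stated range. By
\eqref{rule} and \eqref{dual}, $\ba_m=F(\nu_m)$ if and only if the right side of
\eqref{regret} vanishes for some $\eta$.

Suppose that it does, and look at the first service of a cycle, for which $b=0$. If
nothing arrives during it, $\PP_m$ pauses with $(b',\Delta')=(\sigma,0)$. Hence
$h(\sigma)\ge\eta$ a.s. Otherwise $\PP_m$ continues with $(b',\Delta')=(\tau,\sigma-\tau)$.
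Hence, a.s., $h(t)\le\eta+\sigma-t$ for almost all $t\in(0,\sigma)$, and by continuity
$h(\sigma)\le\eta$. Since $h$ is strictly increasing, $\sigma$ equals the constant $\rho$, and
$h(\rho)=\eta$. If $m\ge3$ then, with positive probability, two messages arrive during
the first service and none during the second. After the second service $\PP_m$
continues, although $\Delta'=0$ and $b'>\rho$. This makes \eqref{regret} positive. So
$m=2$.

Conversely, let $\sigma\equiv\rho$ and take $\eta=c_1\rho$ and $h(b)=c_1b$. By \eqref{kernel},
the minimum in \eqref{bellman} is $c_1(\tau\wedge\rho)$, which does not depend on $b$. So
$h$ is a solution. The corresponding $\RR_\eta$ pauses exactly when nothing arrived
during the last service, and this is $\PP_2$.
\end{proof}

\section{Comparisons}\label{sec:comp}

So $\PP_m$ can nearly always be improved. We now show that it cannot be improved by
much.

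\begin{theorem}\label{thm:uniform}
Let the arrivals be Poisson with rate $\lambda$. Let $2\le m\le\infty$, with $\lambda<\mu$ if
$m=\infty$, and let $u=\nu_m/\mu$.
\begin{itemize}
\item[(i)] Every causal policy with $\nu\ge\nu_m$ satisfies
$\ba\ge\ba_m-u^2/\lambda$.
\item[(ii)] Every causal policy with $\nu\ge\theta\nu_m$, where $0<\theta\le1$, satisfies
\[
\ba\ \ge\ \min\Big\{\theta,\ \frac{2(1+\theta)}5\Big\}\,\ba_m .
\]
In particular $\ba\ge\frac45\ba_m$ if $\nu\ge\nu_m$.
\item[(iii)] Take $m=\infty$ and let $G$ vary. For no $u\in(0,1)$ can $u^2$ in (i) be
replaced by a smaller number. The factor in (ii) is best possible for $\theta\le2/3$.
It cannot be replaced by $\theta$ for any $\theta>2/3$, nor by $8/9$ for $\theta=1$.
\end{itemize}
\end{theorem}

\begin{proof}[\bf\em Proof of (i) and (ii)]
Take $\lambda=1$. A causal policy with $\nu\ge\theta\nu_m$ has $\ba\ge L(\theta\nu_m)$. The
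fraction in \eqref{upper} increases with $w$ and equals $u^2$ at $w=u$. This proves (i).

The same fraction is at most $w$, so
\begin{equation}\label{crude}
\ba_m\le L(\nu_m)+w=\frac1\lambda+\frac1\mu+\frac{\nu_m\,\E\sigma^2}2 ,
\end{equation}
where the last expression is written so as to be a bound for every $\lambda$. Since
$u\le\min(1,\rho)$, we have $2w\le2u\le1+\rho$. For $\theta\le2/3$ it follows that
\[
\theta\,\ba_m\le\tfrac32\theta(1+\rho)+c_0\theta\nu_m\le L(\theta\nu_m).
\]
Next, the function $e^x(x^2/2-3x+5)$ equals $5$ at $x=0$ and has derivative
$e^x(x-2)^2/2\ge0$. Therefore
\[
2\rho+c_0-4c_1=\E\big(\sigma^2/2-3\sigma+5-5e^{-\sigma}\big)\ge0 .
\]
Multiplying by $\nu_m$ gives $4w\le2u+c_0\nu_m\le L(\nu_m)$, and so
$\frac45\ba_m\le L(\nu_m)$. The inequality $\frac25(1+\theta)\ba_m\le L(\theta\nu_m)$ thus
holds at $\theta=2/3$ and at $\theta=1$. Both sides are affine in $\theta$, so it holds in
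between.
\end{proof}

\begin{proof}[\bf\em Proof of (iii)]
Again $\lambda=1$. We have $\nu_\infty=1$, $u=\rho$ and, by \eqref{upper},
$\ba_\infty=L(1)+c_1^2/g$.

For $t\ge0$ let $\QQ_t$ be the rule that pauses if and only if $\Delta'=0$ and $b'>t$. It
serves fresh messages as soon as it can, and begins a stale one only within time $t$
of the last arrival. Its cycles have finite mean for the reason given in Step 4. By
\eqref{kernel} and \eqref{balance} it has $tp\le1-g$, and
\begin{equation}\label{window}
\kappa=c_1\av{b'\Ic}\le c_1\big(t+\E[\tau;\tau\le\sigma]\big)\le c_1(t+1-g).
\end{equation}
For $t=0$ it has $p=g$.

Fix $\rho<1$, let $G$ be the gamma law with mean $\rho$ and shape $s$, and let $s\to0$.
Then $g=(1+\rho/s)^{-s}\to1$, $c_1\to\rho$ and $\E\sigma^2\to\infty$. Fix
$x\in(1/(1+\rho),1]$. Eventually $p^*=1/x-\rho$ lies in $(0,g]$. With $t=(1-g)/p^*$, some
mixture of $\QQ_0$ and $\QQ_t$ then has $p=p^*$, and its $\kappa$ tends to $0$ by
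\eqref{window}. Hence
\[
F(x)=L(x)+o(1),\qquad\text{whereas}\qquad \ba_\infty=L(1)+\rho^2+o(1).
\]
Taking $x=1$ proves the claim about $u^2$. If $\theta>2/3$, choose $\rho\in(1/2,1)$ so
close to $1$ that $\theta(1+\rho+\rho^2)>1+\rho$, and take $x=\theta$. Then
\[
\theta\,\ba_\infty-F(\theta)\to\theta(1+\rho+\rho^2)-(1+\rho)>0,
\]
so the factor $\theta$ fails.

For any $\theta$, we may admit each message with probability $\theta$ and run $\PP_\infty$ on
the admitted ones. The throughput is $\theta$ and, by \eqref{crude},
$\ba\le1/\theta+\rho+\theta\,\E\sigma^2/2$. Since $\ba_\infty\ge L(1)\ge\E\sigma^2/2$, the same
gamma laws show that no factor larger than $\theta$ is valid.

Finally, let $\sigma=6$ with probability $0.14$ and $\sigma=\epsilon$ otherwise, and take
$t=\sqrt\epsilon$. A cycle of $\QQ_t$ contains either a long service or more than
$t/\epsilon$ short ones. So $\QQ_t$ has $p\le0.14+\sqrt\epsilon$, which is less than $1-\rho$
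for small $\epsilon$. Since $g>1-\rho$, some mixture of $\QQ_0$ and $\QQ_t$ has throughput
$1$, and by \eqref{window} its mean AoI is at most
$L(1)+c_1(t+\E[\tau;\tau\le\sigma])$. As $\epsilon\to0$,
\[
g\to0.86034\ldots,\quad c_1\to0.70034\ldots,\quad L(1)\to3.65965\ldots,\quad
\E[\tau;\tau\le\sigma]\to0.14(1-7e^{-6})=0.13757\ldots
\]
For small $\epsilon$ the mixture therefore has $\ba<3.757$, while $\ba_\infty>4.229$. The
ratio is less than $8/9$.
\end{proof}

\section{Arbitrary arrivals}

We now drop the Poisson assumption. The arrivals need not even be stationary, and
the competing policy may know them in advance. If arrivals coincide with a
departure, $\PP_m$ takes them into account before choosing its next message. Let
$v=\mu^2\operatorname{Var}\sigma$.

\begin{theorem}\label{thm:any}
For every arrival process independent of the service times, every $2\le m\le\infty$
and every policy, causal or not, we have $\ba_m\le\ba+\nu_m\,\E\sigma^2$. If moreover
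$\nu\ge\nu_m$, then
\begin{equation}\label{three}
\ba_m\ \le\ \frac{5+3v}{3+v}\ \ba .
\end{equation}
For each $v_0\ge0$, the ratio $\ba_\infty/\ba$ comes arbitrarily close to
$(5+3v_0)/(3+v_0)$ in examples with $v\le v_0$, in which the policy is causal and both
it and $\PP_\infty$ deliver every message, at the arrival rate. For $v_0>0$ the
examples have renewal (batch) arrivals. For $v_0=0$ they work for every $m\ge2$.
\end{theorem}

The constant is thus $5/3$ for deterministic service and $3$ over all laws. Both
inequalities follow from
\begin{equation}\label{sandwich}
\bx\ \ge\ \max\big\{\bar a,\ \tfrac12\nu\,\E\sigma^2\big\},\qquad\qquad
\bx_m\ \le\ \bar a+\nu_m\,\E\sigma^2 .
\end{equation}
Indeed, put $x=\frac12\nu_m\E\sigma^2$, so that $x\le(1+v)/(2\mu)$. By \eqref{served} and
\eqref{sandwich}, $\ba_m\le\ba+2x$. If $\nu\ge\nu_m$ then also $\ba\ge1/\mu+x$, and so
$2x/\ba\le2(1+v)/(3+v)$. This is \eqref{three}.

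\begin{proof}[\bf\em Proof of \eqref{sandwich}]
Clearly $\xi\ge a$. Also $\xi(t)\ge t-B_k$ during the $k$th service, so
$\E\int_0^T\xi\ge\frac12\E(\sigma\wedge y)^2\,\E N(T-y)$ for $0<y<T$. Letting $T\to\infty$
and then $y\to\infty$ gives the first inequality.

For the second we adapt Lorden's subadditivity argument \cite{Lorden} to a server
that can run out of work. Suppose that a fixed number $j\ge0$ of services are
performed back to back from time $0$. For $x\ge0$ let $R_x$ be the distance from $x$
to the first of the points $0,\sigma_1,\dots,\sigma_1+\dots+\sigma_j$ that is at least $x$,
with $R_x=0$ if there is none. Put $f(x)=\E R_x$. Observe that $R_x$ is nondecreasing
in $j$ and that $x+R_x$ is nondecreasing in $x$.

Let $x,y\ge0$, and condition on the services up to the first point that is at least
$x$. If there is no such point, or if $R_x\ge y$, then $R_{x+y}\le R_x$. Otherwise at most
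$j$ independent services remain, so the conditional mean of $R_{x+y}$ is at most
$f(y-R_x)\le f(y)+R_x$. Thus $f(x+y)\le f(x)+f(y)$. Integrating $f(r)\le f(x)+f(r-x)$
over $0\le x\le r$ gives
\begin{equation}\label{lorden}
r f(r)\le2\int_0^rf(x)\,dx .
\end{equation}

Return to $\PP_m$ and condition on the arrival sequence. Put
\[
R(t)=\sum_k(S_k-t)\,\1_{B_k<t<S_k},\qquad r_n=R(T_n),\qquad \ell_n=T_n-T_{n-1}.
\]
We have $\Delta(t)=\sum_n\ell_n\1_{H(t)<T_n\le t}$; compare \cite[Lemma 4]{SV}. In $\PP_m$,
the first time at which $H\ge T_n$ is $T_n+r_n$. Hence
\begin{equation}\label{area}
\int_0^T\Delta=\sum_{n\ge1:\,T_n\le T}\ell_n\min\{r_n,\,T-T_n\}.
\end{equation}
We claim that
\begin{equation}\label{gap}
\ell_n\,\E r_n\ \le\ 2\,\E\int_{T_{n-1}}^{T_n}R(t)\,dt+\tfrac12\big(\E r_n^2-\E r_{n-1}^2\big).
\end{equation}
To see this, condition also on $z=r_{n-1}$ and on the number $j$ of messages that await
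service once the arrivals at time $T_{n-1}$ have been taken in. If $z\ge\ell_n$ then
$r_n=z-\ell_n$, and the right side of \eqref{gap} is
$(z^2-r_n^2)/2=\ell_n(z+r_n)/2\ge\ell_nr_n$. If $z<\ell_n$, these $j$ messages are served
back to back from time $T_{n-1}+z$, undisturbed until $T_n$. Then \eqref{lorden} gives
\[
(\ell_n-z)\,\E r_n\le2\,\E\int_{T_{n-1}+z}^{T_n}R=2\,\E\int_{T_{n-1}}^{T_n}R-z^2 .
\]
Adding $z\,\E r_n\le(z^2+\E r_n^2)/2$ proves \eqref{gap}.

Now sum \eqref{gap} up to the last arrival time $t\le T$. The squares telescope, $r_0=0$,
and $2\int_0^tR+R(t)^2=\sum_{k:B_k<t}\sigma_k^2$. By \eqref{area} and Wald's identity,
$\E\int_0^T\Delta\le\E\sigma^2\,\E N(T)$. This gives the second inequality.
\end{proof}

\begin{proof}[\bf\em Proof of sharpness]
In both examples, LIFO falls into a rhythm in which it begins a long service just
before each arrival.

\emph{The case $v_0=0$.} Let $\sigma\equiv1$ and $0<\delta<1$. Let the arrivals repeat with
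period $n+2$, at offsets $0,\ \delta,\ 1+\delta,\dots,\ n-1+\delta$. Every $\PP_m$ begins
services at offsets $0,1,\dots,n$ and loses nothing. Each of the last $n$ services
begins with $\xi=1-\delta$, so $\bx_m\ge n(3/2-\delta)/(n+2)$. The competing policy sets the
first message of the period aside, serves the others as they arrive, and then serves
the first. It has $\bx=(n+8)/(2n+4)$. As $n\to\infty$ and $\delta\to0$, the ratio
$\ba_m/\ba$ tends to $5/3$.

\emph{The case $v_0>0$.} Let $q=1/(1+v_0)$, fix $r\in(q,1)$, and let $\delta>0$ be small. A
message is long ($\sigma=1$) with probability $q$ and short ($\sigma=\delta^2$) otherwise, so
that $v\le(1-q)/q=v_0$. Batches arrive at the positive multiples of $1+\delta$. Their
sizes are i.i.d.\ geometric on $\{1,2,\dots\}$ with mean $r/q$. This is a renewal process
with interarrival times $0$ and $1+\delta$, and its load is below $1$ for small $\delta$. So
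$\PP_\infty$ is stable.

When a batch arrives, the competing policy serves one of its messages and goes on
with any stored ones. It stops once it has served a long message, or has performed
$\lfloor1/\delta\rfloor$ services, or has nothing left. This takes at most $1+\delta$. Hence
$\xi=a$ and $\bx=(1+\delta)/2$. The backlog is a reflected random walk. The mean number of
services available per batch is $(1-(1-q)^{\lfloor1/\delta\rfloor})/q$, which exceeds $r/q$
for small $\delta$. So the backlog is positive recurrent and every message is delivered.

For $\PP_\infty$, \eqref{area} gives $\bx_\infty=(1+\delta)/2+\E R$, where $R$ is the residual
service time found by a batch in steady state. Attach service times to messages,
which does not change the law of the system. Tag a batch and number the earlier ones
$1,2,\dots$ backwards. Let batch $i$ have $M_i$ messages, $Y_i$ of them long, and put
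\[
D_j=\sum_{i=1}^j\big(Y_i+\delta^2(M_i-Y_i)-1-\delta\big).
\]
The tagged batch finds work if and only if some $D_j$ is positive. In that case the
current busy period began with a batch $J$ for which $D_J>0$. Fix $n$, let $\delta<1/n$,
and suppose that
\begin{itemize}
\item[(a)] $Y_1+\dots+Y_j\ge j+1$ for some $j\le n$;
\item[(b)] $D_j\le0$ for all $j>n$;
\item[(c)] $M_1+\dots+M_n<1/\delta$.
\end{itemize}
By (a) the tagged batch finds work, and by (b) $J\le n$. The server has been working
for a time $J+J\delta$. By (c), less than $\delta$ of this went to short messages. The time
spent on long ones thus lies in $(J,J+n\delta]$, and so $R\ge1-n\delta$.

The probability of (c) tends to $1$ as $\delta\to0$. That of (b) tends to $1$ as
$n\to\infty$, uniformly in $\delta\le\delta_0$, because the increments of $D_j$ are at most
$Y_i+\delta_0^2M_i-1$, which has negative mean for small $\delta_0$. Consequently
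\[
\liminf_{\delta\to0}\E R\ \ge\ \P(V\ge1),\qquad\text{where}\quad
V=\sup_{j\ge0}\sum_{i=1}^j(Y_i-1).
\]
The $Y_i$ have mean $r<1$ and finite variance, so $\E V<\infty$. With $Y$ an independent
copy of $Y_1$, the variable $V$ has the same law as
$(V+Y-1)^+=V+Y-1+\1_{V=Y=0}$. Taking means gives $\P(V=0)\,\P(Y=0)=1-r$. Since
$\P(Y=0)\ge q(1-q)$, we find that $\P(V\ge1)\to1$ as $r\to1$. Letting $\delta\to0$ and then
$r\to1$, and using \eqref{served}, we see that $\ba_\infty/\ba$ approaches
\[
\frac{q+3/2}{q+1/2}=\frac{5+3v_0}{3+v_0}.\qedhere
\]
\end{proof}

\section{Afterword}

\noindent
1.\ No bound uniform in $G$ survives if the throughput constraint is removed, as
Theorem \ref{thm:uniform}(iii) shows when $\theta$ is small. None survives if preemption
is allowed, either. For Poisson arrivals with $\lambda=1$ and $\rho<1$, preemptive-resume
LIFO with an infinite buffer delivers everything and has mean AoI $1/g$
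\cite{KKZ19}. For the gamma laws of Section \ref{sec:comp} this tends to $1$, while
$\ba_m\ge L(\nu_m)\to\infty$ for every $m\ge2$.

\noindent
2.\ For Poisson arrivals we have not found the best constant in Theorem
\ref{thm:uniform}(ii) when $\theta>2/3$. At equal throughput, the largest relative
saving lies between $1/9$ and $1/5$.

\noindent
3.\ Apart from the deterministic example, our extremal examples use $m=\infty$. The
bounds hold for every finite $m\ge2$, but for a fixed $m$ the best constants may be
different.

\end{document}
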